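# On a Shorter Route to the C-Bound for Structured Output Ensemble Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper simplifies the analysis of the C-bound of Laviolette, Morvant, Ralaivola and Roy, which controls the risk of a structured output majority vote through two moments of its margin. The population form of the bound takes one line. For the PAC-Bayesian form, we show that the second moment need not be estimated: one deviation bound for the clipped margin suffices. The original PAC-Bayesian statement is false as printed, so we prove a corrected one in the same generality. Its numerator penalty is at most 7 times the original, and its denominator has no penalty.

## 1 Introduction

A weighted majority vote can be accurate even when each voter is poor. The C-bound explains this by bounding the risk in terms of the first two moments of the margin. It goes back to Breiman (2001), and its PAC-Bayesian theory in the binary case is developed by Lacasse et al. (2006) and Germain et al. (2015). Laviolette, Morvant, Ralaivola and Roy (2014), hereafter LMRR, extend it to structured outputs in two forms: a population inequality (their Theorem 2) and a bound computable from a sample (their Theorem 3). Our comments concern their arXiv text, not the journal version of 2017.

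Nearly all the work lies in the second form. The usual route is to estimate both population moments and insert the estimates into Cantelli's inequality; see Viallard et al. (2021) for several variants. The second moment requires a PAC-Bayesian theorem over pairs of voters. Masegosa et al. (2020) and Wu et al. (2021) can work with a single quadratic loss, but they still use pairs. All these arguments need a margin that is affine in the weights, and the structured margin, which contains a maximum, is not affine.

We start instead from the inequality

$$
s\ \le\ \min(s_+,a)+\frac{s^2}{4a}\qquad (s\in\mathbb R,\ a>0), \tag{1}
$$

where $s_+=\max(s,0)$. It is immediate for $s\le a$, and it is the arithmetic–geometric mean inequality for $s>a$. Averaging it over the sample margins produces both empirical moments directly, so only the clipped term has to be compared with its population value. This removes Cantelli's inequality, the second-moment estimate, the pairs of voters, Pinsker's inequality and the exponential moment bound for the binary relative entropy. In their place we use McDiarmid's inequality and a short Gaussian comparison, which we prove.

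We prove Theorem 2 of LMRR exactly as stated. **We do not prove their Theorem 3 with its printed constants.** That statement involves a bound $B\le2$ on the margin, and we show that it is false for every $B>1$. We prove a corrected version for all $B$, with no dependence on the number of labels. For $B\le1$ we do not recover the printed constant in the numerator. In that range the argument of LMRR is valid for two labels, and we leave open whether their constant holds for more.

The tools have earlier sources. Clipped margins are classical (Koltchinskii and Panchenko, 2002). Bounding the complexity of a Kullback–Leibler ball and taking a union bound over its radius follows Meir and Zhang (2003) and Kakade et al. (2008). Our Lemma 1 is what symmetrization and the vector contraction inequality of Maurer (2016) give together, and its proof adapts the term-by-term argument of Meir, Zhang and Maurer to do both steps at once. Vector contraction also appears in the PAC-Bayesian analysis of Lemire Paquin et al. (2026). What we add is the reduction through (1), the estimate (7) that gives the dependence on $B$, and the counterexamples.

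Section 2 gives the setting and the population bound, and Section 3 the PAC-Bayesian bound. Section 4 shows why a correction is needed, and Section 5 concludes. The deviation bound is proved in Appendix A.

## 2 Majority Votes over Complex Outputs

We use the setting of LMRR. Let $\mathbf X$ be an input space and $\mathbf Y$ a finite set of at least two labels. A feature map sends each label $y$ to a unit vector $Y(y)$ of a Hilbert space $H$. Replacing $H$ by the span of these vectors, we may assume that it has finite dimension. Let $C$ be their convex hull.

Let $\mathcal H$ be a possibly infinite set of voters $h:\mathbf X\to C$, with $(h,x)\mapsto h(x)$ measurable. For a distribution $\rho$ on $\mathcal H$, put $v_\rho(x)=\mathbf E_{h\sim\rho}\,h(x)$. The majority vote $\mathbf B_\rho(x)$ is a label $c$ maximizing $\langle v_\rho(x),Y(c)\rangle$.

**Definition 1.** The margin of the vote on $(x,y)$ is

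$$
M_\rho(x,y)=\min_{c\ne y}\ \langle v_\rho(x),\,Y(y)-Y(c)\rangle .
$$

We write $\mathbf E_D$ for expectation under a distribution $D$ on $\mathbf X\times\mathbf Y$, and $\mathbf E_S$ for the average over a sample $S$. A positive margin forces a correct vote. So, however ties are treated, the risk $R_D(\mathbf B_\rho)=\Pr_D(\mathbf B_\rho(x)\ne y)$ satisfies

$$
R_D(\mathbf B_\rho)\le 1-p_\rho,\qquad\text{where } p_\rho=\Pr\nolimits_D(M_\rho>0). \tag{2}
$$

**Theorem 1 (General C-bound; Theorem 2 of LMRR).** *For all $\rho$ and $D$ with $\mathbf E_DM_\rho>0$,*

$$
R_D(\mathbf B_\rho)\ \le\ 1-\frac{(\mathbf E_DM_\rho)^2}{\mathbf E_DM_\rho^2}.
$$

*Proof.* By Cauchy–Schwarz, $0<\mathbf E_DM_\rho\le\mathbf E_D\big(M_\rho\,\mathbf I[M_\rho>0]\big)\le\sqrt{p_\rho\,\mathbf E_DM_\rho^2}$. Square and apply (2). ∎

This is the classical second moment method, and we claim no novelty for it. The next section shows that the same inequality holds with sample moments, up to one additive error.

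## 3 A PAC-Bayesian C-Bound from the Clipped Margin

### 3.1 The Bound

Let $B\in(0,2]$ satisfy $|M_\rho(x,y)|\le B$ for all $\rho$ and all $(x,y)\in\mathbf X\times\mathbf Y$. The value $B=2$ is always allowed. We write $\mathrm{KL}(\rho\|\pi)$ for the Kullback–Leibler divergence, and set $0/0=0$.

**Theorem 2.** *Fix $D$, a prior $\pi$ on $\mathcal H$, and $\delta\in(0,1]$. With probability at least $1-\delta$ over $S\sim D^m$, every posterior $\rho$ satisfies*

$$
R_D(\mathbf B_\rho)\ \le\ 1-\frac{\big(\mathbf E_SM_\rho-\varepsilon_\rho\big)_+^2}{\mathbf E_SM_\rho^2},
\qquad
\varepsilon_\rho=7\sqrt{\frac{2B}{m}\Big[\mathrm{KL}(\rho\|\pi)+\ln\frac e\delta\Big]}.
$$

*Proof.* Consider the clipped margin $f_{\rho,a}=\min\big((M_\rho)_+,a\big)$, which is at most $a\,\mathbf I[M_\rho>0]$. By Theorem 3 in Appendix A, with probability at least $1-\delta$ we have, for all $\rho$ and all $a>0$,

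$$
\mathbf E_Sf_{\rho,a}\ \le\ \mathbf E_Df_{\rho,a}+\varepsilon_\rho\ \le\ a\,p_\rho+\varepsilon_\rho .
$$

Average (1) over the sample margins and optimize over $a$:

$$
\mathbf E_SM_\rho-\varepsilon_\rho\ \le\ \inf_{a>0}\Big(a\,p_\rho+\frac{\mathbf E_SM_\rho^2}{4a}\Big)\ =\ \sqrt{p_\rho\,\mathbf E_SM_\rho^2}.
$$

Take positive parts, square, and apply (2). ∎

### 3.2 Comparison with the Original Statement

Write $K=\mathrm{KL}(\rho\|\pi)$ and $L=\ln(4\sqrt m/\delta)$. Theorem 3 of LMRR asserts that, with probability at least $1-\delta$, every $\rho$ with $\mathbf E_DM_\rho>0$ satisfies

$$
R_D(\mathbf B_\rho)\le 1-\frac{(\mathbf E_SM_\rho-\epsilon_1)_+^2}{\min\big(1,\ \mathbf E_SM_\rho^2+\epsilon_2\big)}, \tag{3}
$$

where $\epsilon_1=\sqrt{2B(K+L)/m}$ and $\epsilon_2=\sqrt{2B^2(2K+L)/m}$.

**Corollary 1.** *This assertion holds once $\epsilon_1$ is replaced by $7\epsilon_1$ and the cap $1$ in the denominator by $\max(1,B^2)$. The hypothesis $\mathbf E_DM_\rho>0$ can then be dropped.*

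*Proof.* Apply Theorem 2, noting that $\varepsilon_\rho\le7\epsilon_1$, $\epsilon_2\ge0$ and $\mathbf E_SM_\rho^2\le B^2$. ∎

**Remark 1 (Weak voters).** Removing $\epsilon_2$ improves the rate when margins are small. Suppose that $B=1$ and all sample margins equal a small $\gamma>0$. The right side of (3) is small only when $m\gg(K+L)/\gamma^4$. Theorem 2 gives risk at most $2\varepsilon_\rho/\gamma$, which is small once $m\gg(K+\ln(e/\delta))/\gamma^2$.

## 4 Counterexamples in Binary and Multiclass Prediction

This section is not used in the proofs of Theorems 1 and 2.

### 4.1 Two Labels

**Proposition 1.** *Let $1<B\le2$ and $\delta\in(0,1)$. For all large $m$, there is a binary problem with margin bound $B$ in which, for every sample, some $\rho$ with $\mathbf E_DM_\rho>0$ violates (3). This remains so if the cap in the denominator is removed.*

*Proof.* Take $Y(\pm1)=\pm1$, so that $M_\rho(x,y)=2y\,v_\rho(x)$. Let $x$ be uniform on $m^2$ points, with label always $+1$. Let $\pi$ be uniform on all maps $\mathbf X\to\{-B/2,B/2\}$.

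A random sign of mean $\theta$ has divergence $\kappa(\theta)=\theta^2/2+O(\theta^4)$ from a fair sign. Since $B>1$, we can fix $\theta\in(0,1)$ with $B\theta>\sqrt{2B\kappa(\theta)}$. Given $S$, let $\rho$ make the signs of the values $h(x)$ independent, with mean $\theta$ at sampled inputs and mean $-\theta/m^2$ elsewhere. Then

$$
\mathbf E_DM_\rho>0,\qquad \mathbf E_SM_\rho=B\theta,\qquad K\le m\kappa(\theta)+o(1),\qquad R_D(\mathbf B_\rho)\ge1-\tfrac1m .
$$

As $m\to\infty$, the numerator in (3) stays bounded away from zero and the denominator stays bounded, with or without the cap, uniformly in $S$. The bound therefore stays away from $1$, while the risk tends to $1$. ∎

### 4.2 Many Labels

LMRR write the mean margin as a $\rho$-average of a function of one voter. If this were possible, their argument, correctly normalized, would give penalties $\sqrt{2B^2(K+L)/m}$ and $\sqrt{2B^4(2K+L)/m}$, with cap $B^2$. The next example shows that this natural repair fails too. It is modelled on the failures of uniform convergence found by Shalev-Shwartz et al. (2010) and Feldman (2016).

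**Proposition 2.** *For every $m$, there is a multiclass problem with a margin bound $B$ in which every sample admits a posterior $\rho$ with $K=\ln2$, all sample margins equal to $0.3B$, $\mathbf E_DM_\rho>0$, and $R_D(\mathbf B_\rho)=1/2$.*

*Proof.* Let $x$ be uniform on $\{1,\dots,2m\}$, with label always $0$. The other labels are the $m$-element subsets $T$ of $\mathbf X$. Encode all $Q$ labels by the standard basis of $\mathbb R^Q$.

A voter is indexed by bits $(b_T)$, which are independent and fair under $\pi$. At $x$, it computes scores $s_0=0.8$ and $s_T=b_T\,\mathbf I[x\notin T]$. It outputs the probability vector $h_c(x)=(1+s_c-\bar s)/Q$, where $\bar s$ is the mean score. All margins are bounded by $B=1/Q$.

Given $S$, choose $T$ containing its inputs, and let $\rho$ be $\pi$ conditioned on $b_T=1$. Then $K=\ln2$, and the margin is $0.3B$ on $T$ and $-0.2B$ outside $T$. ∎

For these posteriors the repaired bound tends to $0$ as $m\to\infty$, even if both penalties are multiplied by a constant, although the risk is $1/2$.

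## 5 Conclusion

Inequality (1) reduces the empirical C-bound to one deviation estimate for the clipped margin. The argument handles the maximum in the structured margin and leaves the empirical second moment unpenalized. The factor 7 is not optimized, and it remains open whether (3) holds verbatim for $B\le1$ and more than two labels.

## Appendix A: The Deviation Bound Used in Theorem 2

We use the inequality of McDiarmid (1989): if a measurable function $F$ of $m$ independent variables changes by at most $b$ when any one variable is changed, then

$$
\Pr\big(F>\mathbf EF+b\sqrt{mt/2}\big)\le e^{-t}\qquad(t>0). \tag{4}
$$

We also use the usual change of measure inequality for bounded $\phi$,

$$
\mathbf E_\rho\,\phi\ \le\ \mathrm{KL}(\rho\|\pi)+\ln\mathbf E_\pi e^{\phi}, \tag{5}
$$

which is Jensen's inequality applied to $\mathbf E_\rho\ln\big(e^\phi/\tfrac{d\rho}{d\pi}\big)$. Throughout, $N$ is a standard normal variable and $c_0=2/\mathbf E|N|<2.51$.

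**Lemma 1.** *Let $f_\tau$ and $u_\tau$ be countably many uniformly bounded measurable functions, with values in $\mathbb R$ and $\mathbb R^d$ respectively. Suppose that $f_\tau(z)-f_{\tau'}(z)\le\|u_\tau(z)-u_{\tau'}(z)\|$ for all $\tau,\tau',z$. If $z_i\sim D$ and the standard Gaussian vectors $g_i$ are all independent, then*

$$
\mathbf E\sup_\tau\sum_{i=1}^m\big(f_\tau(z_i)-\mathbf E_Df_\tau\big)\ \le\ c_0\,\mathbf E\sup_\tau\sum_{i=1}^m\langle g_i,u_\tau(z_i)\rangle .
$$

*Proof.* By monotone convergence, we may assume that the index set is finite. Replace the summands one at a time, conditioning on the other pairs $(z_j,g_j)$. It then suffices to show that, for any constants $A_\tau$,

$$
\mathbf E\max_\tau\big[A_\tau+f_\tau(z)-\mathbf E_Df_\tau\big]\ \le\ \mathbf E\max_\tau\big[A_\tau+c_0\langle g,u_\tau(z)\rangle\big]. \tag{6}
$$

Let $\sigma=\sigma(z)$ be the first maximizer on the left, and let $\sigma'$ be a copy of $\sigma$ independent of $(z,g)$. The left side equals

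$$
\mathbf EA_\sigma+\mathbf E\big[f_\sigma(z)-f_{\sigma'}(z)\big].
$$

On the right, keep only the indices $\sigma$ and $\sigma'$, and use $\max(\alpha,\beta)=\frac12(\alpha+\beta)+\frac12|\alpha-\beta|$. Integrate over $g$, recalling that $\mathbf E|b+W|\ge\mathbf E|W|$ for a constant $b$ and a symmetric variable $W$. The right side is then at least

$$
\mathbf EA_\sigma+\frac{c_0}2\,\mathbf E\big|\langle g,u_\sigma(z)-u_{\sigma'}(z)\rangle\big|
\ =\ \mathbf EA_\sigma+\mathbf E\|u_\sigma(z)-u_{\sigma'}(z)\| .
$$

The hypothesis now gives (6). ∎

**Theorem 3.** *In the setting of Theorem 2, with probability at least $1-\delta$, we have $\mathbf E_Sf_{\rho,a}\le\mathbf E_Df_{\rho,a}+\varepsilon_\rho$ for all $\rho$ and all $a>0$.*

*Proof.* We first bound the spread of the voters. Apply the margin bound to a single voter $h$, with $y$ its lowest-scoring label at $x$. This shows that $\langle h(x),\cdot\rangle$ varies by at most $B$ over the label vectors, and hence over $C$. Let $w$ be the point of $C$ nearest to the origin. Then $\langle w,h(x)-w\rangle\ge0$, so

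$$
\|h(x)-w\|^2\ \le\ \langle h(x),h(x)-w\rangle\ \le\ B. \tag{7}
$$

Since $f_{\rho,a}=f_{\rho,B}$ for $a\ge B$, we need only consider $a\le B$. For each integer $k\ge1$, put

$$
F_k=\sup\big\{\mathbf E_Sf_{\rho,a}-\mathbf E_Df_{\rho,a}\ :\ \mathrm{KL}(\rho\|\pi)\le k,\ 0\le a\le B\big\}.
$$

This supremum may be taken over a countable set (Remark 2). The margin is a minimum of 2-Lipschitz functions of $v_\rho(x)$, and $(s,a)\mapsto\min(s_+,a)$ is 1-Lipschitz. So Lemma 1 applies with $u_{\rho,a}(x,y)=\big(2(v_\rho(x)-w),\,a\big)$. Splitting each Gaussian vector as $(g_i',g_i'')\in H\times\mathbb R$, it gives

$$
m\,\mathbf EF_k\ \le\ c_0\,\mathbf E\sup_{\mathrm{KL}(\rho\|\pi)\le k}\mathbf E_{h\sim\rho}G(h)\ +\ c_0B\,\mathbf E\Big(\sum_i g_i''\Big)_+ ,
$$

where $G(h)=2\sum_i\langle g_i',h(x_i)-w\rangle$. The last term equals $B\sqrt m$.

Given $S$, each $G(h)$ is a centered Gaussian variable with variance at most $4Bm$, by (7). Apply (5) to $\lambda G$ with $\lambda=\sqrt{k/(2Bm)}$, and then Jensen's inequality:

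$$
\mathbf E\sup_{\mathrm{KL}(\rho\|\pi)\le k}\mathbf E_\rho G\ \le\ \frac{k+\ln\mathbf E_\pi\mathbf E\,e^{\lambda G}}{\lambda}\ \le\ \frac k\lambda+2\lambda Bm\ =\ 2\sqrt{2Bmk}.
$$

Changing one example changes $F_k$ by at most $B/m$. Apply (4) with $t=k+\ln(1/\delta)$. Outside an event of probability at most $\delta e^{-k}$,

$$
F_k\ \le\ 2c_0\sqrt{\frac{2Bk}m}+\frac B{\sqrt m}+B\sqrt{\frac t{2m}}\ \le\ 7\sqrt{\frac{2Bt}m}.
$$

The last step uses $1\le k\le t$, $B\le\sqrt{2B}$ and $2c_0+1+1/\sqrt2<7$. The failure probabilities sum to less than $\delta$. For each $\rho$ of finite divergence, take $k=\lfloor\mathrm{KL}(\rho\|\pi)\rfloor+1$, so that $t\le\mathrm{KL}(\rho\|\pi)+\ln(e/\delta)$. For infinite divergence there is nothing to prove. ∎

**Remark 2 (Measurability).** The map $(h,x)\mapsto h(x)$ remains measurable when $\mathcal H$ is given a suitable countably generated sub-σ-field $\mathcal G$. Conditioning $d\rho/d\pi$ on $\mathcal G$ preserves $v_\rho$ and does not increase the divergence. The space $L^1(\mathcal G,\pi)$ is separable, and convergence of densities in it implies uniform convergence of $v_\rho$. Each supremum above can therefore be restricted to a fixed countable set of pairs $(\rho,a)$.
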